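# THE OPTIMAL RATE OF PROJECTION METHODS BUILT FROM REFLECTIONS AND CONVEX COMBINATIONS

Claude

*Autonomous unpublished manuscript*

*We determine how fast a consistent convex feasibility problem with $m$ sets in a Hilbert space can be solved using only convex combinations and projections relaxed by parameters in $[0,2]$. The error is the root mean square distance to the sets, divided by the initial distance to their intersection. The best worst-case error after $n$ rounds of projections is exactly $1/(2n+1)$ for two sets, but is asymptotic to $\sqrt{(m-2)/(4emn)}$ for $m\ge3$. Thus, for three or more sets, no ordering, averaging, anchoring or relaxation within this class improves on the order $n^{-1/2}$. The lower bound holds for linear subspaces of sufficiently high dimension, and an explicit method attains the constant for all closed convex sets. We also find the optimal linear rate, to leading order, under linear regularity. Finally, for affine subspaces, any relaxation bound larger than $2$ allows the Halpern-type cyclic algorithm to reach the order $1/n$, with parameters depending on $n$.*

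**Keywords:** Convex feasibility problem, over-relaxation, Halpern iteration, optimal rate, monotone operator.

**MSC2020:** 47J25, 47H09, 47H05, 90C25, 90C60.

## 1. Introduction

Projection methods are among the oldest tools for solving systems of convex constraints (see [3] and its references). Given closed convex subsets $C_1,\dots,C_m$ of a real Hilbert space $H$ with $S:=\bigcap_iC_i\ne\emptyset$, they seek a point of $S$ by means of the metric projections $P_i$ onto the individual sets. The basic cyclic and simultaneous methods have been modified in many ways, including over-relaxation, string averaging [6], cyclic Douglas–Rachford steps [5] and Halpern's anchoring [10].

To find a common zero of monotone operators $A_1,\dots,A_m$, Kim and Tuyen [11] combined relaxation with anchoring in the algorithm

$$
\begin{cases}
y_k^0=x_k,\\
y_k^i=(1-\beta_{i,k})y_k^{i-1}+\beta_{i,k}J_{i,k}\,y_k^{i-1},\quad i=1,\dots,m,\\
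x_{k+1}=\alpha_ku+(1-\alpha_k)y_k^m,
\end{cases}\tag{1}
$$

where $J_{i,k}=(I+r_{i,k}A_i)^{-1}$. If $A_i$ is the normal cone of $C_i$, then $J_{i,k}=P_i$. Nandal and Chugh [13] removed the bounded variation assumptions of [11] and admitted over-relaxation. Their conditions for strong convergence are:

(i) $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$;

(ii) $\inf_{i,k} r_{i,k}>0$;

(iii) $\beta_{i,k}\in(0,2)$ and $0<\liminf_k\beta_{i,k}\le\limsup_k\beta_{i,k}<2$.

One would like to use this freedom to gain speed. Without a regularity assumption, the distance to $S$ has no uniform rate of decay. We therefore measure progress, as in [17], by the residual

$$\rho(x)=\Big(\frac1m\sum_{i=1}^md(x,C_i)^2\Big)^{1/2}.$$

Reich and Zalas [17] proved that cyclic projections onto subspaces have residual $o(n^{-1/2})$, and that the exponent is sharp for that method. Barros et al. [2] obtained rates for anchored projection methods under Hölder error bounds.

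For two sets, acceleration is known. Fält and Giselsson [7] found the optimal relaxation parameters for two subspaces, and these give a quadratic speed-up for small angles. Halpern's iteration has fixed point residual $O(1/n)$ by a theorem of Lieder [12], which Park and Ryu [14] showed to be optimal. Applied to a product of two reflections, it yields points with $\rho=O(1/n)$.

Three questions arise from these results.

(a) Can the parameters in (1), or any other scheme of relaxation and averaging, produce a similar acceleration for $m\ge3$?

(b) Which scheme is the fastest, and what is its rate?

(c) Does the answer change if the relaxation parameters may exceed $2$?

To treat all schemes at once, let $R_i=2P_i-I$ and define

$$K_0(u)=\{u\},\qquad K_{n+1}(u)=\operatorname{conv}\Big(K_n(u)\cup\bigcup_{i=1}^mR_iK_n(u)\Big).$$

A projection relaxed by $\beta\in[0,2]$ is a convex combination of $I$ and $R_i$. Hence $K_n(u)$ contains every point that can be reached from $u$ by $n$ rounds of such projections and by convex combinations. Memory and the number of parallel projections in a round are unlimited, and all choices may depend on the sets. Put

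$$E_m(n)=\sup\ \inf_{x\in K_n(u)}\frac{\rho(x)}{d(u,S)},$$

where the supremum runs over all $H,C_1,\dots,C_m$ as above and all $u\notin S$. Our main result is

$$E_2(n)=\frac1{2n+1},\qquad E_m(n)=\sqrt{\frac{m-2}{4e\,m\,n}}+O(n^{-7/10})\quad(m\ge3),\tag{2}$$

with an absolute implied constant. This answers (a) negatively for relaxation in $[0,2]$ and convex averaging. An asymptotically optimal scheme for (b) averages products of reflections in which no set is used twice in succession. In Section 4 we answer (c) affirmatively for affine subspaces.

We know of no earlier lower bound of order $n^{-1/2}$ for this whole class. Ryu [18] found a different gap between two and three operators, concerning the existence of splitting schemes without lifting.

Several tools come from earlier work. Our extremal subspaces realize Haagerup's positive definite function $r^{|g|}$ [9] on a free product of $m$ groups of order two, in the manner of Pytlik and Szwarc [16]. The link between nonamenability and the exponent $1/2$ is familiar from Guentner and Kaminker [8]. The optimal scheme is a relaxed alternating projection method in Pierra's product space [15], and the advantage of non-backtracking is known for random walks [1].

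## 2. Preliminaries

Throughout, $S\neq\emptyset$ and $d_0=d(u,S)$. A mapping $T$ is firmly nonexpansive if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$.

**Lemma 2.1** ([4]). *Let $P$ be the metric projection onto a nonempty closed convex set $C\subset H$.*

(i) *$P$ and $I-P$ are firmly nonexpansive, and $2P-I$ is nonexpansive.*

(ii) *$P(Px+s(x-Px))=Px$ for all $x\in H$ and $s\ge0$.*

(iii) *$d(\cdot,C)$ is convex, and $\frac12d(\cdot,C)^2$ has Fréchet gradient $I-P$.*

*Moreover, if $U:H\to H$ is nonexpansive, then $(I+U)/2=(I+A)^{-1}$ for a maximal monotone operator $A$.*

**Lemma 2.2** ([12]). *Let $T:H\to H$ be nonexpansive, let $Tz=z$, and let $x_{k+1}=\frac1{k+2}x_0+\frac{k+1}{k+2}Tx_k$. Then $\|x_n-Tx_n\|\le2\|x_0-z\|/(n+1)$.*

The function $\rho$ is convex and $1$-Lipschitz. If $v\in K_j(u)$, then $K_n(v)\subset K_{j+n}(u)$ and $\|v-z\|\le\|u-z\|$ for every $z\in S$.

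We equip $H^m$ with the norm $\|\mathbf x\|^2=\frac1m\sum_i\|x^i\|^2$ and identify $w\in H$ with $(w,\dots,w)$. Write $\bar x=\frac1m\sum_ix^i$ and $\mathbf x^\perp=\mathbf x-\bar x$, so that $\|\mathbf x\|^2=\|\bar x\|^2+\|\mathbf x^\perp\|^2$. Set

$$\mathbf P\mathbf x=(P_ix^i)_{i=1}^m,\qquad \mathbf R=2\mathbf P-I,\qquad \mathbf q(w)=w-\mathbf Pw .$$

Then $\|\mathbf q(w)\|=\rho(w)$, and the mean $\bar q$ is the gradient of $\rho^2/2$. Also,

$$\rho(\bar p)\le\|\mathbf p^\perp\|\quad\text{for all }\mathbf p\in C_1\times\dots\times C_m.\tag{3}$$

The next lemma is a standard estimate for simultaneous projections.

**Lemma 2.3.** *Let $v_0=u$ and $v_{k+1}=\frac1m\sum_iP_iv_k$. For every $\ell\ge1$,*
$$\rho(v_{2\ell})\le\rho(v_\ell)\le d_0/\sqrt\ell,\qquad \|\bar q(v_{2\ell})\|\le d_0/\ell .$$

*Proof.* Let $z=P_Su$. Lemma 2.1(i), convexity of the squared norm and (3) give

$$\|v_{k+1}-z\|^2\le\|v_k-z\|^2-\rho(v_k)^2,\qquad \rho(v_{k+1})^2\le\rho(v_k)^2-\|\bar q(v_k)\|^2 .$$

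Thus $\rho(v_k)$ is nonincreasing and $\ell\rho(v_\ell)^2\le d_0^2$. By nonexpansiveness, $\|\bar q(v_k)\|=\|v_{k+1}-v_k\|$ is also nonincreasing. Summing the second inequality over $\ell\le k<2\ell$ gives $\ell\|\bar q(v_{2\ell})\|^2\le d_0^2/\ell$. □

**Lemma 2.4.** *Let $w$ solve $\dot w=-\bar q(w)$ with $w(0)=v$. Then $\rho(w(t))$ is nonincreasing, and*

$$\rho(w(t))^2\le\frac{d(v,S)^2}{2et}\quad(t>0),\qquad \int_0^\infty\Big\|\frac d{dt}\mathbf q(w(t))\Big\|^2dt\le\frac12\|\bar q(v)\|^2 .$$

*Proof.* Since $\bar q$ is Lipschitz, there is a unique global $C^1$ solution. We may assume $v\notin S$. The points of $S$ are equilibria, so $w(t)\notin S$ for all $t$.

Put $\varphi(t)=\rho(w(t))^2$ and $h(t)=\nabla\rho(w(t))=\bar q(w(t))/\rho(w(t))$. The curve $h$ is locally Lipschitz, hence differentiable almost everywhere. Convexity of $\rho$ gives $\langle\dot h,\dot w\rangle\ge0$. Since $\dot w=-\rho(w)h$, the function $\|h\|$ is nonincreasing. Now $\dot\varphi=-2\|h\|^2\varphi$, so $\log\varphi$ is nonincreasing and convex.

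For $z=P_Sv$, convexity of $\rho$ also gives

$$\frac d{dt}\|w-z\|^2=-2\rho(w)\langle h,w-z\rangle\le-2\varphi.$$

Hence $2\int_0^\infty\varphi\le d(v,S)^2$. Fix $t>0$ and let $a=2\|h(t)\|^2$. By log-convexity, $\varphi(s)\ge\varphi(t)e^{-a(s-t)}$ for all $s\ge0$. Integrability forces $a>0$, and

$$\tfrac12d(v,S)^2\ge\varphi(t)\,e^{at}/a\ge e\,t\,\varphi(t).$$

Finally, firm nonexpansiveness of the mappings $I-P_i$ gives, for almost every $t$,

$$\Big\|\frac d{dt}\mathbf q(w)\Big\|^2\le\Big\langle\frac d{dt}\bar q(w),\dot w\Big\rangle=-\frac12\frac d{dt}\|\bar q(w)\|^2 .$$

Integration completes the proof. □

The last lemma supplies the extremal subspaces. Its hypothesis on $r$ cannot be met when $m=2$.

**Lemma 2.5.** *Let $m\ge3$, $\frac1{m-1}<r<1$ and $N\in\{1,2,\dots,\infty\}$. There exist a Hilbert space $H$, finite dimensional if $N<\infty$, closed subspaces $C_1,\dots,C_m$ with $S=\{0\}$, and a unit vector $u$ such that*

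$$\rho(x)^2\ge\frac{(1-r)(m-1-1/r)}{2m}\|x\|^2\quad\text{for all }x\in H,\tag{4}$$

$$\langle x,u\rangle\ge r^n\quad\text{for all integers }0\le n\le N\text{ and all }x\in K_n(u).\tag{5}$$

*Proof.* Call a finite word in the letters $1,\dots,m$ *reduced* if adjacent letters are distinct. Let $H$ have an orthonormal basis $(e_g)$ indexed by the reduced words of length $|g|\le N$, including the empty word $o$. Put $u=e_o$ and $t=\sqrt{1-r^2}$.

Define $R_i$ on $e_o$ and $e_i$ by

$$R_ie_o=re_o+te_i,\qquad R_ie_i=te_o-re_i.$$

For each nonempty $g$ not beginning with $i$, let $R_i$ exchange $e_g$ and $e_{ig}$ if $|g|<N$, and let $R_ie_g=-e_g$ if $|g|=N$. These rules define a self-adjoint involution. It is therefore the reflection in its fixed subspace, which we call $C_i$.

For $x=\sum_gx_ge_g$, discarding the nonpositive terms given by the last rule, we get

$$\sum_i\langle R_ix,x\rangle\le mrx_o^2+\sum_i(2tx_ox_i-rx_i^2)+\sum2x_gx_{ig},$$

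where the last sum runs over all exchanged pairs. Apply the inequalities

$$2tx_ox_i\le\frac{t^2}{mr}x_o^2+mr\,x_i^2,\qquad 2x_gx_{ig}\le\frac{x_g^2}{(m-1)r}+(m-1)r\,x_{ig}^2 .$$

Each nonempty $g$ has at most $m-1$ extensions $ig$. The resulting coefficient of $x_g^2$ is therefore at most

- $mr+t^2/r$ if $g=o$;
- $mr-r+1/r$ if $|g|=1$;
- $(m-1)r+1/r$ if $|g|\ge2$.

All three numbers equal $\Lambda:=(m-1)r+1/r$. Since $2d(x,C_i)^2=\|x\|^2-\langle R_ix,x\rangle$ and $m-\Lambda=(1-r)(m-1-1/r)$, we obtain (4). In particular, $S=\{0\}$.

Next, let $i_k\cdots i_1$ be reduced, with $1\le k\le N$. We claim that $R_{i_k}\cdots R_{i_1}u-r^ku$ is supported on words of length at most $k$ beginning with $i_k$. This is clear for $k=1$. If $k<N$ and $i\ne i_k$, then $R_i$ sends $r^ku$ to $r^{k+1}u+r^kte_i$, and it prefixes $i$ to each of the other words in the support. The claim follows by induction.

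Thus $\langle R_{i_k}\cdots R_{i_1}u,u\rangle=r^k$. Since the $R_i$ are linear involutions, $K_n(u)$ is the convex hull of the images of $u$ under reduced products of length at most $n$. This proves (5). □

## 3. Main results

We begin with the exact value for two sets.

**Theorem 3.1.** *For every $n\ge1$, $E_2(n)=1/(2n+1)$.*

*Proof.* Put $\xi_0=u$ and reflect alternately in both directions:

$$\xi_1=R_1u,\quad\xi_2=R_2\xi_1,\ \dots,\qquad \xi_{-1}=R_2u,\quad\xi_{-2}=R_1\xi_{-1},\ \dots$$

The midpoint of $\xi_j$ and $\xi_{j+1}$ lies in $C_1$ for even $j$ and in $C_2$ for odd $j$. Let $x\in K_n(u)$ be the mean of $\xi_{-n},\dots,\xi_n$. For each $i$, the $n$ pairs associated with $C_i$ cover all these points except one. Replacing that point by $P_Su$ produces a mean lying in $C_i$. As $\|\xi_j-P_Su\|\le d_0$, we get $d(x,C_i)\le d_0/(2n+1)$ for $i=1,2$.

For the converse, take $H=\mathbb R^{2n+1}$ with coordinates $x_{-n},\dots,x_n$. For $-n\le j<n$, let $R_1$ exchange the coordinates $j,j+1$ when $j$ is even, and let $R_2$ exchange them when $j$ is odd. Let each $R_i$ change the sign of the one end coordinate that it leaves unpaired. The fixed subspaces $C_1,C_2$ meet only at $0$.

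Take $u=(1,\dots,1)$, so that $d_0^2=2n+1$. By induction on $k\le n$, every $x\in K_k(u)$ has $x_j=1$ for $|j|\le n-k$. Thus $x_0=1$ on $K_n(u)$. Moreover,

$$2\rho(x)^2=x_{-n}^2+x_n^2+\frac12\sum_{j=-n}^{n-1}(x_j-x_{j+1})^2 .$$

Since $1=x_n+\sum_{j=0}^{n-1}(x_j-x_{j+1})$, the Cauchy–Schwarz inequality gives

$$x_n^2+\frac12\sum_{j=0}^{n-1}(x_j-x_{j+1})^2\ge\frac1{2n+1}.$$

The same holds on the negative side. Hence $\rho(x)^2\ge1/(2n+1)=d_0^2/(2n+1)^2$. □

**Theorem 3.2.** *Let $m\ge3$.*

(i) *For every $n\ge1$ there are $m$ subspaces of a finite dimensional Hilbert space and a point $u\notin S$ such that every $x\in K_n(u)$ satisfies*

$$\rho(x)\ge\Big(\frac{m-2-\frac1{2n}}{2em(2n+1)}\Big)^{1/2}d_0\ge\frac{d_0}{10\sqrt n}.\tag{6}$$

(ii) *There are $m$ fixed closed subspaces of a separable Hilbert space with the following property. For every positive nonincreasing sequence $(a_n)$ with $\sum a_n^2/n<\infty$, there is a point $u$ such that $\rho(x)\ge a_n/\sqrt n$ for all $n\ge1$ and all $x\in K_n(u)$.*

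*Proof.* (i) Apply Lemma 2.5 with $N=n$ and $r=2n/(2n+1)$. Then $d_0=1$, and (5) gives $\|x\|^2\ge r^{2n}\ge1/e$. The first inequality in (6) now follows from (4). For the second, use $(m-2-\frac1{2n})/m\ge\frac16$, $2n+1\le3n$ and $36e<100$.

(ii) Take the orthogonal sum, over $j\ge1$, of the examples in (i) with $n=2^j$. Denote their unit starting vectors by $u_j$. By Cauchy condensation, $u=(15a_{2^{j-1}}u_j)_{j\ge1}$ belongs to this sum. If $2^{j-1}\le n<2^j$ and $x\in K_n(u)$, then the $j$th component of $x$ lies in $15a_{2^{j-1}}K_{2^j}(u_j)$. Therefore

$$\rho(x)\ge\frac{15a_{2^{j-1}}}{10\cdot2^{j/2}}\ge\frac{15a_n}{10\sqrt{2n}}\ge\frac{a_n}{\sqrt n}.\qquad\square$$

For instance, a single problem forces $\rho(x)\ge1/(\sqrt n\log(n+1))$ on $K_n(u)$ for all $n\geq 1$.

We now show that the constant in the first bound of (6) is asymptotically attained for arbitrary convex sets. Consider the *non-backtracking iteration*

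$$x_0^i=v,\qquad x_{k+1}^i=\frac1{m-1}\sum_{j\ne i}R_jx_k^j\quad(i=1,\dots,m),\qquad \bar p_k=\frac1m\sum_{i=1}^mP_ix_k^i.\tag{7}$$

It uses one projection per set in each round. We have $x_k^i\in K_k(v)$ and $\bar p_k\in K_{k+1}(v)$. For $m\ge3$, put

$$\theta=\frac1{m-1}\le\frac12,\qquad\lambda=\frac{1+\theta}{1-\theta}=\frac m{m-2}\le3,\qquad W\mathbf y=\bar y-\theta\mathbf y^\perp .$$

Then (7) reads $\mathbf x_{k+1}=W\mathbf R\mathbf x_k$, with $\mathbf p_k=\mathbf P\mathbf x_k$, and

$$\|W\mathbf y\|^2=\|\mathbf y\|^2-(1-\theta^2)\|\mathbf y^\perp\|^2 .\tag{8}$$

**Theorem 3.3.** *Let $m\ge3$, let $C_1,\dots,C_m$ be closed convex sets with $S\ne\emptyset$, and let $\ell\ge1$ and $n>3\ell$ be integers. Perform $2\ell$ simultaneous projection steps from $u$, as in Lemma 2.3, and start (7) at $v=v_{2\ell}$. Put $N=n-2\ell$ and $\hat x=\frac1\ell\sum_{k=N-\ell}^{N-1}\bar p_k$. Then $\hat x\in K_n(u)$ and*

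$$\rho(\hat x)\le\Big(\sqrt{\frac{m-2}{4em(n-3\ell)}}+\frac{32\sqrt n}{\ell^{3/2}}\Big)d_0 .\tag{9}$$

*Consequently, (2) holds.*

*Proof.* Counting rounds gives $\hat x\in K_n(u)$. We compare (7) with the flow $w$ of Lemma 2.4 started at $v$.

**Step 1. The flow gives an approximate orbit.** Put

$$t_k=2\lambda k,\qquad w_k=w(t_k),\qquad\mathbf q_k=\mathbf q(w_k),\qquad\mathbf z_k=w_k+(\lambda-1)\mathbf q_k .$$

Since $\mathbf z_k=\mathbf Pw_k+\lambda\mathbf q_k$, Lemma 2.1(ii) gives $\mathbf P\mathbf z_k=w_k-\mathbf q_k$. Hence $\mathbf R\mathbf z_k=w_k-(\lambda+1)\mathbf q_k$. Using $\theta(\lambda+1)=\lambda-1$, we find

$$W\mathbf R\mathbf z_k=w_k-2\lambda\bar q_k+(\lambda-1)\mathbf q_k .$$

It follows that

$$W\mathbf R\mathbf z_k-\mathbf z_{k+1}=\int_{t_k}^{t_{k+1}}\big(\bar q(w(t))-\bar q_k\big)\,dt+(\lambda-1)(\mathbf q_k-\mathbf q_{k+1}).$$

Denote the norm of this defect by $\delta_k$. Then

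$$\delta_k\le(3\lambda-1)\int_{t_k}^{t_{k+1}}\Big\|\frac d{dt}\mathbf q(w(t))\Big\|\,dt.$$

By the Cauchy–Schwarz inequality and Lemmas 2.3 and 2.4,

$$\sum_{k<N}\delta_k\le8\sqrt{\lambda N}\,\|\bar q(v)\|\le14\sqrt n\,d_0/\ell .$$

Let $\mathbf e_k=\mathbf x_k-\mathbf z_k$. Since $\|\mathbf e_0\|=(\lambda-1)\rho(v)\le2d_0/\sqrt\ell$, we have

$$\eta:=\|\mathbf e_0\|+\sum_{k<N}\delta_k\le16\sqrt n\,d_0/\ell.\tag{10}$$

**Step 2. The errors off the diagonal have a small sum of squares.** Let $\mathbf a_k=\mathbf R\mathbf x_k-\mathbf R\mathbf z_k$. Then

$$\|W\mathbf a_k\|\le\|\mathbf a_k\|\le\|\mathbf e_k\|,\qquad\|\mathbf e_{k+1}-W\mathbf a_k\|=\delta_k.$$

Thus $\|\mathbf e_k\|\le\eta$ for $k\le N$. By (8), for $k<N$,

$$\|\mathbf e_{k+1}\|^2\le\|W\mathbf a_k\|^2+2\eta\delta_k\le\|\mathbf e_k\|^2-\tfrac34\|\mathbf a_k^\perp\|^2+2\eta\delta_k .$$

Summation gives $\frac34\sum_{k<N}\|\mathbf a_k^\perp\|^2\le2\eta^2$, so $(\sum_{k<N}\|\mathbf a_k^\perp\|^2)^{1/2}\le2\eta$.

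Also, $\|\mathbf e_{k+1}^\perp\|\le\frac12\|\mathbf a_k^\perp\|+\delta_k$. Minkowski's inequality therefore gives $(\sum_{k<N}\|\mathbf e_k^\perp\|^2)^{1/2}\le2\eta$. Since $\mathbf p_k-\mathbf P\mathbf z_k=(\mathbf e_k+\mathbf a_k)/2$ and $(\mathbf P\mathbf z_k)^\perp=-\mathbf q_k^\perp$, we conclude that

$$\Big(\sum_{k<N}\|\mathbf p_k^\perp+\mathbf q_k^\perp\|^2\Big)^{1/2}\le2\eta.\tag{11}$$

**Step 3. The residual.** By (3), $\rho(\bar p_k)\le\rho(w_k)+\|\mathbf p_k^\perp+\mathbf q_k^\perp\|$. Average this over $N-\ell\le k<N$. Convexity of $\rho$, Lemma 2.4, (11) and $d(v,S)\le d_0$ give

$$\rho(\hat x)\le\rho(w_{N-\ell})+\frac{2\eta}{\sqrt\ell}\le\frac{d_0}{\sqrt{4e\lambda(n-3\ell)}}+\frac{2\eta}{\sqrt\ell}.$$

Together with (10), this is (9).

For large $n$, take $\ell=\lceil n^{4/5}\rceil$. Then (6) and (9) give the second formula in (2), uniformly in $m\ge3$. Bounded values of $n$ are covered by $E_m(n)\le1$. The first formula is Theorem 3.1. □

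The gap between two and three sets persists when convergence is linear. Call the sets *$\kappa$-regular* if $d(x,S)\le\kappa\rho(x)$ for all $x\in H$. The best worst-case contraction factor per round is

$$\gamma_m(\kappa)=\limsup_{n\to\infty}\Big(\sup\ \inf_{x\in K_n(u)}\frac{d(x,S)}{d(u,S)}\Big)^{1/n},$$

where the supremum runs over all $\kappa$-regular families of $m$ closed convex sets in Hilbert spaces and all $u\notin S$.

**Theorem 3.4.** *For $\kappa\ge1$, we have $\gamma_2(\kappa)\le2^{-1/\lceil\kappa\rceil}$. For $m\ge3$ and $\kappa\ge6$,*

$$\gamma_m(\kappa)=1-\frac{2m}{(m-2)\kappa^2}+O(\kappa^{-3}),$$

*with an absolute implied constant.*

*Proof.* Put $B=\lceil\kappa\rceil$. For $m=2$, the method of Theorem 3.1 multiplies the distance to $S$ by at most $\kappa/(2B+1)\le\frac12$ in $B$ rounds. Restarting it proves the first assertion.

Let $m\ge3$. The coefficient in (4) is at least $1/36$ at $r=3/4$ and vanishes at $r=1$. It therefore equals $\kappa^{-2}$ for some $r\in[3/4,1)$. Lemma 2.5 with $N=\infty$ gives a $\kappa$-regular family with $d(x,S)\ge r^nd_0$ on $K_n(u)$ for all $n$. Hence $\gamma_m(\kappa)\ge r$. Moreover,

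$$1-r=\frac{2m}{\kappa^2(m-1-1/r)}\le\frac9{\kappa^2}.$$

Substituting this bound into the middle expression gives $1-r=2\lambda\kappa^{-2}+O(\kappa^{-4})$.

For the upper bound, run (7) for $B$ rounds from any $v$, and put $\mathbf y_k=\mathbf R\mathbf x_k$. Apply (8) to $\mathbf y_k-P_Sv$, use nonexpansiveness of $\mathbf R$, and sum. This gives

$$d(\bar x_B,S)^2+(1-\theta^2)\sum_{k<B}\|\mathbf y_k^\perp\|^2\le d(v,S)^2.\tag{12}$$

Let $\mathbf s=\frac1B\sum_{k<B}\mathbf p_k\in C_1\times\dots\times C_m$. With $\mathbf y_{-1}^\perp=0$, we have $2\mathbf p_k^\perp=\mathbf y_k^\perp-\theta\mathbf y_{k-1}^\perp$. Thus

$$2B\mathbf s^\perp=(1-\theta)\sum_{k<B-1}\mathbf y_k^\perp+\mathbf y_{B-1}^\perp .$$

By (3), the Cauchy–Schwarz inequality and $(1-\theta)^{-2}\le4$,

$$4B^2\rho(\bar s)^2\le(B+3)(1-\theta)^2\sum_{k<B}\|\mathbf y_k^\perp\|^2 .$$

Put $c=4\lambda B^2/((B+3)\kappa^2)$. Regularity and (12) now give

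$$d(\bar x_B,S)^2+c\,d(\bar s,S)^2\le d(v,S)^2.$$

By convexity, the point $v^+=(\bar x_B+c\bar s)/(1+c)\in K_B(v)$ satisfies $d(v^+,S)^2\le d(v,S)^2/(1+c)$. Restarting from $v^+$ repeatedly, we obtain

$$\gamma_m(\kappa)\le(1+c)^{-1/(2B)}=1-2\lambda\kappa^{-2}+O(\kappa^{-3}).\qquad\square$$

**Remark 3.5.** The restriction to convex combinations is essential. Apply the method of Theorem 3.1 to $C_1\times\dots\times C_m$ and the diagonal of $H^m$, and take the mean of the output. Its residual is at most $2d_0/(2n+1)$. However, reflection in the diagonal gives each component the weight $2/m-1$ on itself, which is negative for $m\ge3$. Likewise, our lower bounds make no claim about inertial, extrapolated or circumcentered methods.

## 4. Application and numerical example

We return to algorithm (1). For $m\geq3$ sets, the plain choice $\beta_{i,k}=1$ already has the best order in $n$ that relaxation in $[0,2]$ allows. For general monotone operators with fixed resolvents, the obstruction appears with only two operators.

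**Theorem 4.1.** *Consider (1) with $x_0=u$, and let $n\ge1$.*

(i) *If $J_{i,k}=P_i$, $\beta_{i,k}=1$ and $\alpha_k=1/(k+2)$, then $\rho(x_n)\le2d_0\sqrt{m/(n+1)}$ for all closed convex sets with $S\ne\emptyset$.*

(ii) *For every $m\ge3$ there are $m$ subspaces and a point $u\notin S$ such that, with $J_{i,k}=P_i$, every choice of $\alpha_k\in[0,1]$ and $\beta_{i,k}\in[0,2]$ gives $\rho(x_n)\ge d_0/(23\sqrt n)$.*

(iii) *There are two maximal monotone operators with a nonempty set $Z$ of common zeros, and a point $u\notin Z$, with the following property. If $J_{i,k}=J_i:=(I+A_i)^{-1}$, then every choice of $\alpha_k\in[0,1]$ and $\beta_{i,k}\in[0,2]$ gives*
$$\max_{i=1,2}\|x_n-J_ix_n\|\ge\frac{d(u,Z)}{23\sqrt n}.$$

*Proof.* (i) Let $z=P_Su$ and $T=P_m\cdots P_1$. By Lemmas 2.1 and 2.2,

$$\sum_i\|y_n^i-y_n^{i-1}\|^2\le\|x_n-z\|^2-\|Tx_n-z\|^2\le2d_0\|x_n-Tx_n\|\le\frac{4d_0^2}{n+1}.$$

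Since $d(x_n,C_i)\le\|x_n-y_n^i\|$, the Cauchy–Schwarz inequality gives the claim.

(ii) Take the three subspaces of Theorem 3.2(i) for $3n$ rounds. Divide $1,\dots,m$ into three consecutive groups, each of size at least $\lfloor m/3\rfloor\ge m/5$, and assign one subspace to each group.

A product of relaxed projections onto one subspace, with parameters in $[0,2]$, is again such a relaxed projection. Hence $x_n\in K_{3n}(u)$. The squared residual for the $m$ sets is at least $3/5$ of that for the three sets. By (6), $\rho(x_n)^2\ge d_0^2/(500n)$.

(iii) Take the three subspaces of Theorem 3.2(i) for $5n$ rounds, with $\|u\|=1$. By Lemma 2.1, the mappings $J_i=(I+R_3R_i)/2$, $i=1,2$, are resolvents of maximal monotone operators. Since $0\in Z$, we have $d(u,Z)\le1$. Also,

$$\|x-J_ix\|=\|P_3x-P_ix\|\ge d(P_3x,C_i).$$

For every $x\in K_{4n}(u)$, (6) therefore gives

$$\max_i\|x-J_ix\|\ge\rho(P_3x)\ge\frac1{10\sqrt{5n}}.$$

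This applies to $x=u$, which shows that $u\notin Z$, and to $x=x_n$. □

The next theorem shows that, for affine subspaces, $2$ is the exact threshold in part (ii).

**Theorem 4.2.** *Let $m\ge3$ and $b>2$. There is a constant $c(m,b)$ with the following property. For each $n\ge1$ there are $\alpha_k\in[0,1]$ and $\beta_{i,k}\in[0,b]$, depending only on $m,b,n$, such that (1) with $x_0=u$ and $J_{i,k}=P_i$ satisfies*

$$\rho(x_n)\le c(m,b)\,d_0/n$$

*for all closed affine subspaces $C_1,\dots,C_m$ with $S\ne\emptyset$ and all $u\in H$.*

*Proof.* Translate so that $P_Su=0$. The sets are then linear subspaces, and $\|u\|=d_0$. Implied constants below depend only on $m$ and $b$.

Put $Q_i=I-P_i$ and $G_i(t)=P_i+tQ_i$, so that $G_i(t)G_i(t')=G_i(tt')$. With the unused parameters set to zero, one iteration of (1) can apply any $G_i(t)$ with $1-b\le t\le1$, or perform an anchoring step. Since $b-1>1$, any $G_i(t)$ with $t\neq0$ can be applied in $O(1+\log^+|t|)$ iterations.

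**Step 1. A polynomial with small residual.** Let $V=G_m(\frac12)\cdots G_1(\frac12)$ and $M=V^*V$. Then $M$ is invertible and $0\le M\le I$. For $y^0=x$ and $y^i=G_i(\frac12)y^{i-1}$,

$$\langle(I-M)x,x\rangle=\frac34\sum_j\|Q_jy^{j-1}\|^2,\qquad d(x,C_i)\le\sum_j\|Q_jy^{j-1}\| .$$

Hence $\rho(x)^2\le\frac{4m}3\langle(I-M)x,x\rangle$.

For $N\ge1$, let $p(\mu)=U_{2N}(\sqrt\mu)/(2N+1)$, where $U_j$ is the Chebyshev polynomial of the second kind. Then $p$ is a polynomial of degree $N$ with $p(1)=1$, and $(1-\mu)p(\mu)^2\le(2N+1)^{-2}$ on $[0,1]$. By the spectral theorem,

$$\rho(p(M)u)\le\sqrt{4m/3}\;\frac{d_0}{2N+1}.\tag{13}$$

The Chebyshev recurrence shows that the absolute values of the coefficients of $U_j$ sum to at most $3^j$. Consequently,

$$p(\mu)=1+(1-\mu)\sum_{k<N}c_k\mu^k,\qquad\sum_{k<N}|c_k|\le9^N .$$

**Step 2. Approximation by a convex combination.** Write $M=F_1\cdots F_{2m}$ with $F_j=G_{i_j}(\frac12)$, and let $h_j=F_1\cdots F_{j-1}$. Telescoping gives $I-M=\frac12\sum_jh_jQ_{i_j}$. Put

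$$\tau=mN9^N,\qquad\omega=\frac m\tau\sum_k|c_k|\le\frac1N,$$

and define

$$X=(1-\omega)I+\sum_{j=1}^{2m}\ \sum_{k:\,c_k\ne0}\frac{|c_k|}{2\tau}\,h_j\,G_{i_j}(\tau\operatorname{sgn}c_k)\,M^k .$$

This is a convex combination of invertible operators. After expanding each $G_{i_j}(\pm\tau)$, the terms containing $Q_{i_j}$ add up to $p(M)-I$. Those containing $P_{i_j}$ have total norm at most $\omega$. Thus $\|X-p(M)\|\le2/N$, and (13) gives $\rho(Xu)=O(d_0/N)$.

**Step 3. Computation of $Xu$ by (1).** Write $X=\sum_{l=0}^L\pi_lg_l$, with $g_0=I$ and $\pi_0=1-\omega$. Arrange the other terms in at most $4m$ groups according to $j$ and $\operatorname{sgn}c_k$. Within each group, order them by increasing $k$. Set

$$\Pi_l=\sum_{a\ge l}\pi_a,\qquad \xi_l=\Pi_l^{-1}\sum_{a\ge l}\pi_a\,g_l^{-1}g_au .$$

Then $\xi_L=u$, $\xi_0=Xu$, and

$$\xi_{l-1}=\frac{\pi_{l-1}}{\Pi_{l-1}}u+\Big(1-\frac{\pi_{l-1}}{\Pi_{l-1}}\Big)g_{l-1}^{-1}g_l\,\xi_l .$$

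Within a group, the transitions $g_{l-1}^{-1}g_l$ are positive powers of $M$ whose exponents sum to less than $N$. There are at most $4m$ other transitions. Each consists of $O(N)$ factors $G_i(\frac12)$ or $G_i(2)$, and at most two factors $G_i(\pm\tau^{\pm1})$.

Since $\log\tau=O(N)$ and $L\le2mN$, the recursion takes at most $c_1N$ iterations, for some $c_1=c_1(m,b)$. Its parameters do not depend on the subspaces or on $u$.

For $n\ge c_1$, take $N=\lfloor n/c_1\rfloor$ and set all parameters to zero in the remaining iterations. For $n<c_1$, set all parameters to zero and use $\rho(u)\le d_0$. □

This construction may pass through exponentially large vectors. It locates the threshold in exact arithmetic and is not proposed as a practical method.

To illustrate the size of the gap, consider the number of rounds needed to guarantee $\rho(x)\le\varepsilon d_0$ with some $x\in K_n(u)$. Table 1 is obtained by evaluating Theorem 3.1 and the first bound in (6).

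**Table 1: Rounds needed in the worst case**

| $\varepsilon$ | Two sets (exactly) | Three sets (at least) |
|---|---|---|
| $10^{-2}$ | 50 | 306 |
| $10^{-3}$ | 500 | 30,656 |
| $10^{-4}$ | 5,000 | 3,065,662 |

## 5. Conclusions

We have found the optimal worst-case rate of methods built from convex combinations and projections relaxed within $[0,2]$. It is exactly $1/(2n+1)$ for two convex sets and asymptotically $\sqrt{(m-2)/(4emn)}$ for $m\ge3$. Hence the freedom of parameters established in [13] cannot improve the worst-case order $n^{-1/2}$ for three or more sets. For affine subspaces, any relaxation bound above $2$ gives the order $1/n$ when $n$ is prescribed in advance.

Two questions remain open here. The dimension of our finite dimensional examples for $m\geq3$ grows exponentially with $n$, and we have not determined the optimal rate in a fixed dimension. We also do not know whether Theorem 4.2 extends to general convex sets.
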